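# Virtual Reward Regression: Minimax-Optimal Regret with Value-Preserving State Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with a state abstraction that preserves the optimal action values and nothing else. With $S$ abstract states, $A$ actions, horizon $H$ and $T$ episodes, optimistic Q-learning has regret $\widetilde O(\sqrt{H^5SAT})$ (Dong et al., 2019), while the lower bound is $\Omega(\sqrt{H^3SAT})$. We close this gap in the leading term. Our algorithm, Virtual Reward Regression (`VRR`), runs in polynomial time and has regret $\widetilde O(\sqrt{H^3SAT})$, plus a term that is polynomial in the size of the original problem and polylogarithmic in $T$. For infinite state spaces we obtain the same leading term when $A\ge\min\{S,H\}$, or when one-step variances are $O(HA)$, with a lower-order term exponential in $H$.

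## 1 INTRODUCTION

A state abstraction merges the $X$ states of a Markov decision process (MDP) into $S\ll X$ groups. It is *$Q^\star$-irrelevant* (Li et al., 2006) if merged states have the same optimal action values. Such an abstraction represents an optimal policy, although merged states may have unrelated rewards and transitions.

Can one learn with it as fast as in an MDP with $S$ states? Dong et al. (2019) proved a regret bound that exceeds the tabular minimax rate by a factor $H$. As far as we know, the question has remained open.

The obstacle is heterogeneity inside the groups. The samples of a group come from a mixture of states, and this mixture moves with the policy. The backup $r+PV$ is constant on a group when $V=V^\star$, but generally not for an estimate of $V^\star$. Optimal tabular algorithms reuse old samples to evaluate such backups, so their analyses do not transfer.

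**Table 1.** Regret with an exact abstraction, without logarithmic factors.

| Algorithm | Leading term | Polynomial dependence on $X$ |
|---|---|---|
| `UCBVI`, ignoring the abstraction (Azar et al., 2017) | $\sqrt{H^3XAT}$ | leading term |
| Optimistic Q-learning (Dong et al., 2019) | $\sqrt{H^5SAT}$ | none |
| Robust E2D (Appel and Kosoy, 2025), rescaled to returns in $[0,H]$ | $\sqrt{H^4S^3AT}$ | none |
| **`VRR` (this work)** | $\sqrt{H^3SAT}$ | lower-order term |
| Lower bound (Jin et al., 2018; Domingues et al., 2021) | $\sqrt{H^3SAT}$ | |

We treat the heterogeneity as a regression problem. For any estimated kernel $\widehat P$, the *virtual reward* $Q^\star-\widehat PV^\star$ defines an MDP whose optimal action values are exactly $Q^\star$. At each step, this reward lies in a known linear space of dimension at most $SA+S$. We obtain the following results.

- In every finite MDP, `VRR` attains the leading term $\widetilde O(\sqrt{H^3SAT})$. This term depends on $X$ at most through $\log X$.
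- For arbitrary state spaces, the leading term is at most $\widetilde O(\sqrt{H^3S(A+\min\{S,H\})T})$. It is optimal if $A\ge\min\{S,H\}$, and we also reach the optimal rate if one-step variances are $O(HA)$.
- An abstraction error $\varepsilon$ adds $O(\sqrt S\,H\varepsilon T)$ to the regret.

These results settle the large-$T$ rate for finite MDPs, but do not dominate those of Dong et al. (2019). Their bound has no dependence on $X$, has the smaller error term $H\varepsilon T$, and covers general aggregations of state-action pairs.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the algorithm and its guarantees. Full proofs are in the supplementary materials.

## 2 RELATED WORK

**Reinforcement Learning.** The tabular rate $\sqrt{H^3SAT}$ is attained by model-based methods (Azar et al., 2017) and by Q-learning with a reference value function (Zhang et al., 2020). Both need all samples of a state-action pair to share one transition law.

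**State Abstraction.** Approximation guarantees for aggregation were given by Tsitsiklis and Van Roy (1996). Dong et al. (2019, 2022) proved regret bounds in the episodic and average-reward settings. Du et al. (2021) used the joint linearity of the Bellman equation in $(Q^\star,V^\star)$, which we also use, to obtain polynomial sample complexity. An abstraction can also be viewed as a game in which a hidden opponent picks the underlying state. Such games admit $\sqrt T$ regret (Appel and Kosoy, 2025; Liu et al., 2026), but we know of no bound from this line that reaches the tabular rate.

**Design and Regression.** We use the design principle of Kiefer and Wolfowitz (1960), with a penalty for estimated regret as in Foster et al. (2020) and Simchi-Levi and Xu (2022). Designs over policies appear in Wagenmaker and Jamieson (2022). Replacing a dimension factor by a logarithm through independent samples goes back to Auer (2002). Variance weighting follows Zhou et al. (2021), and the comparison with the uniform policy follows Kearns et al. (1999). The first term of our estimator is a weighted average of local estimates from heterogeneous sources, like the aggregation rule of Labbi et al. (2024). The second term corrects for the heterogeneity.

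## 3 SETTING

### 3.1 Episodic Reinforcement Learning

**Policies and Values.** The MDP has $X$ states, $A\ge2$ actions and a fixed initial state. A random initial state is handled by prepending one step. Let $\mathcal Z$ be the set of triples $z=(h,x,a)$ with $h\in[H]$. Playing $z$ yields a reward $R\in[0,1]$ and a next state $x'$, drawn from an unknown joint law. The mean reward is $r(z)$ and the law of $x'$ is $P(z)$.

We write $PV(z)=\mathbb E_{x'\sim P(z)}V_{h+1}(x')$. The optimal values satisfy
$$Q^\star=r+PV^\star,\qquad V_h^\star(x)=\max_aQ^\star(h,x,a),\qquad V^\star_{H+1}=0 .$$
Let $\pi^\star$ be a greedy policy and $\Delta(z)=V_h^\star(x)-Q^\star(z)$. The occupancy $d^\pi(z)$ is the probability that policy $\pi$ plays $z$.

**Regret.** A policy $\pi$ loses $\mathcal R(\pi)=\langle d^\pi,\Delta\rangle\le H$ per episode relative to $\pi^\star$. The regret $\mathfrak R(T)$ is the sum of these losses over the $T$ policies played.

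### 3.2 State Abstraction

Both assumptions are required only at reachable states.

**A-1.** There are known maps $\phi_h$ from states to $[S]$, with $S\le X$, a known $\varepsilon\ge0$, and unknown functions $q_h$ such that $|Q^\star(h,x,a)-q_h(\phi_h(x),a)|\le\varepsilon$.

**A-2.** A number $\bar\sigma^2\in[H,H^2]$ is known such that $\mathrm{Var}_{P(z)}(V^\star_{h+1})\le\bar\sigma^2$.

A-2 always holds with $\bar\sigma=H$. We call $c(z)=(h,\phi_h(x),a)$ the *cell* of $z$, and take $\phi_{H+1}$ constant.

## 4 VRR ALGORITHM

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
$$\iota=10\log\frac{2HXAT}\delta,\quad \nu=H^9X^2A\iota^2,\quad \tau=C_0X\iota\nu,\quad \gamma=\min\Big\{\log X,\ S,\ \frac{\bar\sigma^2\log A}H\Big\}.$$
The algorithm runs in epochs of size $n=n_0,2n_0,4n_0,\dots$, where $n_0=\lfloor C_0^2\nu^2/H\rfloor$, and stops after $T$ episodes. If $n_0>T$, it plays arbitrarily. An epoch of size $n$ lasts $3n$ episodes and uses
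$$\delta_n=\frac{\delta n}{2T},\qquad \ell_n=\log\frac{4HSA}{\delta_n},\qquad \beta_n=A\ell_n+\gamma,$$
$$\alpha_n=C_0\sqrt{\frac{H^3S\beta_n}n}+C_0H\sqrt S\,\varepsilon+\frac{C_0^2\nu^2}n .$$
Within an epoch we write $\ell,\beta,\alpha$.

The only object passed between epochs is a cost $g:\mathcal Z\to[0,4H^2]$, which stands in for $\Delta$. Initially $g=0$. Each epoch has three stages:

1. *Exploration* builds a rough model of the original MDP along low-cost policies.
2. *Design* chooses a low-cost policy that is informative about the virtual reward.
3. *Regression* estimates this reward from fresh episodes and updates $g$.

**Exploration.** For $t=1,\dots,n$, let $N_t$ and $\widehat P_t$ be the counts and empirical kernel from the first $t-1$ episodes of the epoch. Unvisited triples get the uniform kernel and empirical reward zero. Let $\widehat d^{\,\pi}_t$ be the occupancy under $\widehat P_t$, and let $w_t=\min\{1,X\iota/N_t\}$. Play
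$$\pi_t\in\arg\max_\pi\ \langle\widehat d_t^{\,\pi},\lambda w_t-g\rangle,\qquad \lambda=H^6n\alpha/\nu. \tag{1}$$

Let $N,\widehat P,\widehat d^{\,\pi},w$ denote these quantities after $n$ episodes, and let $\widehat r$ be the empirical mean reward. Starting from $\underline V_{H+1}=0$, compute pessimistic values and variance estimates:
$$\underline V_h(x)=\max_a\big[(\widehat r+\widehat P\underline V-3H\sqrt w)(h,x,a)\big]_+,\qquad \sigma^2=H+\mathrm{Var}_{\widehat P}(\underline V)+H^2w .$$
The *known set* is $\mathcal K=\{z:N(z)\ge\tau,\ \sigma^2(z)\le10\bar\sigma^2\}$. Its part at step $h$ is $\mathcal K_h$.

**Design.** Let $p(z)\in\mathbb R^S$ be the law of $\phi_{h+1}(x')$ under $\widehat P(z)$. For an occupancy $\mu$ of $\widehat P$, for $z\in\mathcal K$, and for cells $c$ that meet $\mathcal K$, define
$$\omega(z)=\frac{\mu(z)+\tau/n}{\sigma^2(z)},\qquad m(c)=\sum_{z\in c\cap\mathcal K}\omega(z),\qquad \bar p(c)=\sum_{z\in c\cap\mathcal K}\frac{\omega(z)p(z)}{m(c)},$$
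$$\xi(z)=p(z)-\bar p(c(z)),\qquad \Sigma_h=\sum_{z\in\mathcal K_h}\omega(z)\xi(z)\xi(z)^\top .$$
The range of $\Sigma_h$ is spanned by the within-cell differences of $p$, so it does not depend on $\mu$. Inverses and determinants are taken on this range. Let
$$F(\mu)=\ell\sum_c\log m(c)+\beta\sum_h\log\det\Sigma_h-\frac{HS\beta}\alpha\langle\mu,g\rangle .$$
Choose an occupancy $\mu$ such that
$$\langle\nabla F(\mu),\widehat d^{\,\pi}-\mu\rangle\le HS\beta\quad\text{for all }\pi. \tag{2}$$
Any maximizer of $F$ qualifies. Let $\pi^{\rm d}$ be a Markov policy with occupancy $\mu$ under $\widehat P$.

**Regression.** Replay $\pi_1,\dots,\pi_n$ once each, then play $\pi^{\rm d}$ for $n$ episodes. A visit to $z$ gives the response
$$Y=R+\underline V_{h+1}(x')-\widehat P\underline V(z).$$
For $z\in\mathcal K$, let $\bar Y(z)$ be the average of the first $k(z)=\lceil(n\mu(z)+\tau)/16\rceil$ responses, or zero if there are fewer. For $y:\mathcal K\to\mathbb R$ and $z\in\mathcal K_h$, define
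$$\mathsf Ay(z)=\sum_{z'\in c(z)\cap\mathcal K}\frac{\omega(z')y(z')}{m(c(z))},\qquad \mathsf By(z)=\xi(z)^\top\Sigma_h^{-1}\sum_{z'\in\mathcal K_h}\omega(z')\xi(z')y(z').$$
On $\mathcal K$, let $\widetilde r$ be $\mathsf A\bar Y+\mathsf B\bar Y$ clipped to $[-2H,2H]$. Elsewhere let $\widetilde r=0$. Solve the MDP $(\widehat P,\widetilde r)$ and pass its gaps $g^+=\widetilde V-\widetilde Q\in[0,4H^2]$ to the next epoch.

**Computational Complexity.** Each $\Sigma_h$ is a minimum, over the choice of cell centers, of matrices affine in $\mu$. Hence $F$ is concave. Its second derivatives are $O(\beta n^2/\tau^2)$, so the Frank–Wolfe method reaches (2) in polynomially many planning steps (Jaggi, 2013). `VRR` therefore uses $\mathrm{poly}(X,A,H,T)$ arithmetic operations.

**Regret Bound.** Below, $C$ and $c$ denote positive absolute constants.

**Theorem 4.1.** *Under A-1 and A-2, with probability at least $1-\delta$, `VRR` satisfies*
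$$\mathfrak R(T)\le C\sqrt{H^3ST\Big(A\log\frac{HSA}\delta+\gamma\Big)}+C\sqrt S\,H\varepsilon T+CH^{18}X^4A^2\iota^5 .$$

The first term contains no $\log T$. We have not optimized the last term. Since $\gamma$ stays bounded as $X$ grows, the theorem extends to infinite state spaces.

**Corollary 4.2.** *For an arbitrary state space and $\varepsilon=0$, some algorithm satisfies, with probability at least $1-\delta$,*
$$\mathfrak R(T)\le C\sqrt{H^3ST\Big(A\log\frac{HSA}\delta+\min\Big\{S,\frac{\bar\sigma^2\log A}H\Big\}\Big)}+(2SA)^{CH}\log^5\frac{2T}\delta .$$

The matching lower bound is essentially known (Jin et al., 2018; Domingues et al., 2021). Appendix D proves the version needed here, which holds with constant probability and small variances.

**Proposition 4.3.** *Let $S\ge2$, $H\ge8$ and $T\ge HSA$. For every algorithm there is an instance with $X=S$, $\varepsilon=0$ and $\bar\sigma^2=2H$ on which $\mathfrak R(T)\ge c\sqrt{H^3SAT}$ with probability at least $c$.*

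***Sketch of the proof of Theorem 4.1.*** We show by induction that the expected cost of every policy matches its loss, up to a constant factor and an additive $\alpha_n$.

**Step 1: The virtual MDP.** Put $r^\circ=Q^\star-\widehat PV^\star$. Telescoping gives
$$\langle\widehat d^{\,\pi},r^\circ\rangle=V_1^\star-\langle\widehat d^{\,\pi},\Delta\rangle. \tag{3}$$
Since $\Delta\ge0$, a rough kernel already gives the last term within a constant factor of $\mathcal R(\pi)$, up to a lower-order error. The response $Y$ estimates $r^\circ$ with bias $(\widehat P-P)(V^\star-\underline V)$, a product of two small errors.

**Step 2: Estimating the virtual reward.** Up to $2\varepsilon$, $r^\circ(z)$ is a constant on each cell minus a linear function of $p(z)$. The operator $\mathsf A$ estimates the $SA$ cell averages of a step, and $\mathsf B$ estimates the $S$ shared slopes. Only the slopes need a confidence bound that is uniform over the original states, and this costs the factor $\gamma$.

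**Step 3: Bounding the regret.** The design and the law of total variance bound the error for a near-optimal policy by a small multiple of $\alpha_n$. This closes the induction, and each epoch has regret $O(n\alpha_n)$. $\square$

## 5 CONCLUSION

In a finite MDP, an abstraction that preserves only $Q^\star$ gives the same leading regret, up to logarithms, as an MDP with $S$ states. We do not know whether the lower-order term can be made polynomial in $S$, $A$ and $H$ alone. For infinite state spaces with few actions and large variances, a gap of at most $\widetilde O(\sqrt{\min\{S,H\}/A})$ remains. General state-action aggregation and adversarial initial states are also left open.

# Supplementary Materials

## A NOTATION

The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. Policies in Appendices B and C are Markov and may be randomized. We write
$$\mathsf h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2,\qquad \|y\|_\omega^2=\sum_{\mathcal K}\omega y^2,\qquad \|\xi(z)\|_*^2=\xi(z)^\top\Sigma_h^{-1}\xi(z).$$

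A cost $g$ is *$\alpha$-accurate* if every policy satisfies
$$\langle d^\pi,g\rangle\le8\mathcal R(\pi)+\alpha\qquad\text{and}\qquad\mathcal R(\pi)\le8\langle d^\pi,g\rangle+\alpha .$$

Until Section C.5, we fix an epoch of size $n\le T$, condition on the past, and assume that its input $g$ is $\alpha$-accurate. Define
$$u(\pi)=\mathcal R(\pi)+\alpha,\qquad \kappa=\frac\nu{n\alpha}\le\frac1{C_0^2\nu},\qquad U=V^\star-\underline V,\qquad \zeta=P(U^2)+H^2w .$$
The choice of $n_0$ gives $n\ge\nu$ and $n\ge XA\tau$.

## B CONCENTRATION EVENTS

Let $\bar N=\sum_{t\le n}d^{\pi_t}$, and let $N'$ count the visits in the regression stage.

**Lemma B.1.** *With probability at least $1-\delta_n/2$, the following hold for all $z$ and all $t\le n+1$:*

1. *$\mathsf h^2(\widehat P_t(z),P(z))\le2w_t(z)$ and $|\widehat r(z)-r(z)|\le\sqrt{w(z)}$.*
2. *$\sum_{t\le n}\langle d^{\pi_t},w_t\rangle\le4HX^2A\iota^2$.*
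3. *$N(z)\le2\bar N(z)+\iota$ and $N'(z)\ge\frac12(\bar N+nd^{\pi^{\rm d}})(z)-\iota$.*

*Proof.* For $j$ samples, the method of types gives $\mathbb P(j\,\mathrm{KL}(\widehat P\|P)>X\iota)\le(j+1)^Xe^{-X\iota}$. Also $\mathsf h^2\le\min\{2,\mathrm{KL}\}$. Together with Hoeffding's inequality and a union bound over $z$ and $j\le T$, this gives item 1.

Let $D_t\in[0,1]$ be adapted, with conditional means $\bar D_t$. Both $\exp\sum(D_t-2\bar D_t)$ and $\exp\sum(\bar D_t/2-D_t)$ are supermartingales. Hence each of
$$\sum D_t\le2\sum\bar D_t+\iota,\qquad \sum D_t\ge\tfrac12\sum\bar D_t-\iota$$
fails with probability at most $e^{-\iota}$. Applying this to visit indicators gives item 3.

For item 2, let $D_t$ be the average of $w_t$ along trajectory $t$. Each triple contributes at most $1+X\iota(1+\log n)\le X\iota^2$ to $H\sum D_t$, and there are $HXA$ triples.

The total failure probability is at most $8HXAT^2e^{-\iota}\le\delta_n/2$. $\square$

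We represent the regression stage by independent i.i.d. lists of outcomes, one for each triple, which successive visits read in order. Let $\eta(z)$ be the centered average of the first $k(z)$ responses in the list of $z$. It is defined whether or not all of them are read.

**Lemma B.2.** *Condition on an exploration stage that satisfies item 1. There is an absolute constant $C_1$ such that, for fixed $f:\mathcal K\to\mathbb R$ and $0\le L\le\tau/H^2$,*
$$\mathbb P\Big(\Big|\sum_{\mathcal K}\omega f\eta\Big|>C_1\|f\|_\omega\sqrt{L/n}\Big)\le2e^{-L}.$$

*Proof.* Applying (9) below to $(\underline V-\widehat P\underline V)^2$ gives $\mathrm{Var}_P(\underline V)\le2\mathrm{Var}_{\widehat P}(\underline V)+4H^2w$. So a response at $z$ has variance at most $8\sigma^2(z)$.

The sum consists of independent centered terms, one for each response. Since $\omega\sigma^2\le16k/n$, its variance is at most $\sum8\omega^2f^2\sigma^2/k\le128\|f\|_\omega^2/n$. Since $\omega|f|\le\sqrt\omega\,\|f\|_\omega$ and $k\ge\tau/16$, each term is bounded by
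$$2H\omega|f|/k\le32H\|f\|_\omega/\sqrt{n\tau}.$$
Bernstein's inequality concludes. $\square$

## C REGRET ANALYSIS

We work on the event of Lemma B.1.

### C.1 Exploration

**Lemma C.1.** *We have $\sum_{t\le n}u(\pi_t)\lesssim n\alpha$, and $H^4\langle d^\pi,w\rangle\lesssim\kappa u(\pi)$ for all $\pi$.*

*Proof.* Write $G(\pi)=\langle d^\pi,g\rangle$ and $\widehat W_t(\pi)=\langle\widehat d_t^{\,\pi},w_t\rangle$. Lemma E.1 and $\lambda\ge32H^4$ give
$$\tfrac\lambda2\widehat W_t(\pi)-2G(\pi)\le\langle\widehat d_t^{\,\pi},\lambda w_t-g\rangle\le\tfrac{5\lambda}4\widehat W_t(\pi)-\tfrac12G(\pi).$$
The same lemma shows that $\widehat W_t(\pi)$ and $\langle d^\pi,w_t\rangle$ are within a factor $6H^2$ of each other. Using (1) and $w\le w_t$, we get
$$\frac\lambda{6H^2}\langle d^\pi,w\rangle+G(\pi_t)\le4G(\pi)+15H^2\lambda\langle d^{\pi_t},w_t\rangle .$$
Average over $t$. The last term becomes at most $60\alpha$ by item 2, and $G(\pi)\le8u(\pi)$. Since $\lambda=H^6/\kappa$, this proves the second claim. Taking $\pi=\pi^\star$ and using $u(\pi_t)\le8G(\pi_t)+2\alpha$ proves the first. $\square$

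By Lemmas C.1 and E.1, every $f:\mathcal Z\to[0,4H^2]$ satisfies
$$\langle d^\pi,f\rangle\le2\langle\widehat d^{\,\pi},f\rangle+C\kappa u(\pi),\qquad \langle\widehat d^{\,\pi},f\rangle\le2\langle d^\pi,f\rangle+C\kappa u(\pi). \tag{4}$$

**Lemma C.2.** *For all $\pi$,*
$$\langle d^\pi+\widehat d^{\,\pi},\zeta\rangle\lesssim\kappa u(\pi),\qquad \langle\widehat d^{\,\pi},\sigma^2\rangle\lesssim H^2,\qquad H\sum_{z\notin\mathcal K}\widehat d^{\,\pi}(z)\lesssim\frac{u(\pi)}{C_0}.$$

*Proof.* By item 1, $|\widehat r+\widehat PV-r-PV|\le3H\sqrt w$ for every $V$ with values in $[0,H]$. Backward induction then gives
$$0\le U_h(x)\le6H\,\mathbb E^{\pi^\star}\Big[\sum_{j\ge h}\sqrt{w(z_j)}\ \Big|\ x_h=x\Big].$$
Let $\pi^{(h)}$ follow $\pi$ through step $h$ and $\pi^\star$ afterwards. Then $u(\pi^{(h)})\le u(\pi)$. By Cauchy–Schwarz and Lemma C.1,
$$\langle d^\pi,P(U^2)\rangle\le36H^3\sum_h\langle d^{\pi^{(h)}},w\rangle\lesssim\kappa u(\pi).$$
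With Lemma C.1 and (4), this proves the first claim.

Applying (9) to $(\underline V-P\underline V)^2$, and then writing $\underline V=V^\star-U$, gives
$$\sigma^2\le H+4\mathrm{Var}_P(V^\star)+5\zeta. \tag{5}$$
The second claim follows from (4), Lemma E.2 and $\kappa u(\pi)\le\kappa H+\nu/n\le2H$.

If $N(z)<\tau$, then $w(z)\ge1/(C_0\nu)$. If $N(z)\ge\tau$ and $\sigma^2(z)>10\bar\sigma^2$, then (5) and A-2 give $\zeta(z)\ge H$. In both cases $H\le C_0\nu\zeta(z)$. The third claim now follows from the first and $\kappa\le1/(C_0^2\nu)$. $\square$

### C.2 Design

Let $\Lambda=0$ outside $\mathcal K$, and on $\mathcal K$ let
$$\Lambda(z)=\frac1{\sigma^2(z)}\Big(\frac\ell{m(c(z))}+\beta\|\xi(z)\|_*^2\Big).$$

**Lemma C.3.** *We have $u(\pi^{\rm d})\lesssim\alpha$, and $\langle\widehat d^{\,\pi},\Lambda\rangle\lesssim HS\beta\,u(\pi)/\alpha$ for all $\pi$.*

*Proof.* The vectors $\omega\xi$ sum to zero in each cell, so $\partial\Sigma_h/\partial\omega(z)=\xi(z)\xi(z)^\top$. Hence $\nabla F=\Lambda-HS\beta g/\alpha$. Moreover,
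$$\langle\mu,\Lambda\rangle\le\sum_{\mathcal K}\omega\sigma^2\Lambda\le HSA\ell+HS\beta\le2HS\beta .$$
Thus (2) and (4) give
$$\frac{\alpha\langle\widehat d^{\,\pi},\Lambda\rangle}{HS\beta}+\langle\mu,g\rangle\le3\alpha+\langle\widehat d^{\,\pi},g\rangle\lesssim u(\pi).$$
This proves the second claim. For $\pi=\pi^\star$ it gives $\langle\mu,g\rangle\lesssim\alpha$. By accuracy and (4),
$$u(\pi^{\rm d})\le16\langle\mu,g\rangle+2\alpha+C\kappa u(\pi^{\rm d}),$$
and $C\kappa\le1/2$ for large $C_0$. $\square$

**Lemma C.4.** *On $\mathcal K$ we have $\bar Y=r^\circ+b+\eta$, where $b=(\widehat P-P)U$ satisfies $\|b\|_\omega^2\lesssim1/n$.*

*Proof.* Let $z\in\mathcal K$. Item 3 gives $\bar N(z)\ge(\tau-\iota)/2$. Applying (4) to the indicator of $z$, and using Lemma C.3, gives $n\mu(z)\le2nd^{\pi^{\rm d}}(z)+C\nu$. So for large $C_0$,
$$\bar N+nd^{\pi^{\rm d}}\ge(n\mu+\tau)/4\quad\text{on }\mathcal K. \tag{6}$$
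Item 3 now gives $N'\ge k$. The mean response is $r+(P-\widehat P)\underline V=r^\circ+b$, which proves the decomposition.

By Cauchy–Schwarz and (9),
$$b^2\le\mathsf h^2(\widehat P,P)\cdot2(\widehat P+P)(U^2)\le16w\zeta .$$
On $\mathcal K$ we have $w\le1/(C_0\nu)$. By (6) and Lemmas C.1–C.3,
$$n\|b\|_\omega^2\le\frac{64}{C_0\nu}\langle\bar N+nd^{\pi^{\rm d}},\zeta\rangle\lesssim\frac{\kappa n\alpha}{C_0\nu}\le1.\qquad\square$$

### C.3 Estimation of the Virtual Reward

We extend $\mathsf B\eta$ and $\xi$ by zero outside $\mathcal K$.

**Lemma C.5.** *Outside a further event of probability at most $\delta_n/2$, we have $|\mathsf A\eta|\lesssim\sigma\sqrt{\Lambda/n}$ and $|\mathsf B\eta|\le1$ on $\mathcal K$, and*
$$|\langle\widehat d^{\,\pi},\mathsf B\eta\rangle|\lesssim H\sqrt{\langle\widehat d^{\,\pi},\Lambda\rangle/n}\quad\text{for all }\pi. \tag{7}$$

*Proof.* We use three events, each failing with probability at most $\delta_n/6$. All levels $L$ below are at most $\tau/H^2$.

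For the first claim, apply Lemma B.2 to $f=\mathbf 1_c/m(c)$ for every cell, with $L=2\ell$. Here $\|f\|_\omega^2=1/m(c)$.

Next, for $z\in\mathcal K_h$, let $f_z=\xi(z)^\top\Sigma_h^{-1}\xi(\cdot)\mathbf 1_{\mathcal K_h}$. Then $\mathsf B\eta(z)=\sum\omega f_z\eta$ and $\|f_z\|_\omega=\|\xi(z)\|_*$. A union bound with $L=\iota$ gives
$$|\mathsf B\eta(z)|\le C_1\|\xi(z)\|_*\sqrt{\iota/n}\quad\text{for all }z. \tag{8}$$
Since $\|\xi(z)\|_*^2\le1/\omega(z)\le3H^2n/\tau$, the right side is at most one.

For (7), we distinguish which term attains the minimum in $\gamma$.

*Case $\gamma=\log X$.* Repeat the union bound with $L=2\ell+\log X\le\beta$. This gives $|\mathsf B\eta|\lesssim\sigma\sqrt{\Lambda/n}$. Cauchy–Schwarz and $\langle\widehat d^{\,\pi},\sigma^2\rangle\lesssim H^2$ give (7).

*Case $\gamma=S$.* For each $h$, take a $1/2$-net of the unit sphere in the range of $\Sigma_h$, of size at most $5^S$. For each $y$ in the net, apply Lemma B.2 to $y^\top\Sigma_h^{-1/2}\xi(\cdot)\mathbf 1_{\mathcal K_h}$ with $L=2\ell+2S$. This yields
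$$\Big\|\Sigma_h^{-1/2}\sum_{\mathcal K_h}\omega\xi\eta\Big\|_2\lesssim\sqrt{\beta/n}.$$
Again $|\mathsf B\eta|\lesssim\sigma\sqrt{\Lambda/n}$, and (7) follows.

*Case $\gamma=\bar\sigma^2\log(A)/H$.* Here we use cancellation between steps. For a fixed trajectory $(z_1,\dots,z_H)$, put
$$\Gamma=\frac{n\big(\sum_h\mathsf B\eta(z_h)\big)^2}{C_1^2\sum_h\|\xi(z_h)\|_*^2},\qquad \Gamma'=\min\{\Gamma,H\iota\},$$
with $0/0=0$. The functions $f_{z_h}$ have disjoint supports. Applying Lemma B.2 to their sum gives $\mathbb P(\Gamma'>L)\le2e^{-L}$ for all $L\ge0$, so $\mathbb Ee^{\Gamma'/2}\le3$.

Let $\widehat{\mathbb E}^\pi$ average over trajectories of $\pi$ under $\widehat P$. By Fubini's theorem and Markov's inequality, the uniform policy satisfies $\widehat{\mathbb E}^{\rm unif}e^{\Gamma'/2}\le18/\delta_n$ with probability at least $1-\delta_n/6$. The trajectory law of every policy is at most $A^H$ times that of the uniform policy. Also $\Gamma=\Gamma'$ under (8). Jensen's inequality therefore gives, for all $\pi$ simultaneously,
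$$\widehat{\mathbb E}^\pi\Gamma\le2\log(18A^H/\delta_n)\lesssim H\log A+\ell .$$
On $\mathcal K$ we have $\|\xi\|_*^2\le10\bar\sigma^2\Lambda/\beta$. By Cauchy–Schwarz,
$$\langle\widehat d^{\,\pi},\mathsf B\eta\rangle^2\lesssim\frac{(H\log A+\ell)\bar\sigma^2}{\beta}\cdot\frac{\langle\widehat d^{\,\pi},\Lambda\rangle}n .$$
The first factor is at most $H^2$, which proves (7). $\square$

**Lemma C.6.** *On these events, $|\langle\widehat d^{\,\pi},\widetilde r-r^\circ\rangle|\lesssim u(\pi)/C_0$ for all $\pi$.*

*Proof.* Let $v_h=\max_aq_h(\cdot,a)$ and $v_{H+1}=0$. By A-1, on $\mathcal K_h$ we can write $r^\circ=r^{\rm lin}+e$, where
$$r^{\rm lin}(z)=q_h(\phi_h(x),a)-p(z)^\top v_{h+1},\qquad |e|\le2\varepsilon .$$
We have $\mathsf Ar^{\rm lin}=q_h-\bar p^\top v_{h+1}$. Because $\omega\xi$ sums to zero in each cell, $\mathsf Br^{\rm lin}=-\xi^\top v_{h+1}$. Hence $\mathsf A+\mathsf B$ reproduces $r^{\rm lin}$, and Lemma C.4 gives
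$$(\mathsf A+\mathsf B)\bar Y=r^\circ+\mathsf B\eta+E,\qquad E=\mathsf A\eta+(\mathsf A+\mathsf B)(b+e)-e .$$
Since $|r^\circ+\mathsf B\eta|\le2H$ and clipping is 1-Lipschitz, $|\widetilde r-r^\circ-\mathsf B\eta|\le|E|$ on $\mathcal K$.

For any $y$ and $z\in\mathcal K_h$, Cauchy–Schwarz gives
$$|\mathsf Ay(z)|\le\frac{\|y\|_\omega}{\sqrt{m(c(z))}},\qquad |\mathsf By(z)|\le\|\xi(z)\|_*\,\|y\mathbf 1_{\mathcal K_h}\|_\omega .$$
Also $|\mathsf Ae|\le2\varepsilon$, and $\sum_{\mathcal K_h}\omega\le(1+XA\tau/n)/H\le2/H$. With Lemmas C.4 and C.5, we obtain
$$|E|\lesssim\varepsilon+\sigma\sqrt\Lambda\Big(\frac1{\sqrt n}+\frac\varepsilon{\sqrt{H\beta}}\Big).$$
Outside $\mathcal K$, we have $|\widetilde r-r^\circ|\le H$. Combining these bounds with (7) and Lemmas C.2 and C.3,
$$|\langle\widehat d^{\,\pi},\widetilde r-r^\circ\rangle|\lesssim H\varepsilon+\Big(\sqrt{\frac{H^3S\beta}n}+H\sqrt S\,\varepsilon\Big)\sqrt{\frac{u(\pi)}\alpha}+\frac{u(\pi)}{C_0}.$$
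The first term and the bracket are each at most $\alpha/C_0$, and $\alpha\le u(\pi)$. $\square$

### C.4 Updating the Cost

**Lemma C.7.** *With probability at least $1-\delta_n$, the epoch has regret $\lesssim n\alpha$ and $g^+$ is $\alpha/2$-accurate.*

*Proof.* The regret bound follows from Lemmas C.1 and C.3.

Take $C_0$ large enough that the errors in (4) and Lemma C.6 are at most $\theta u(\pi)$, with $\theta=1/36$. Write $\widehat{\mathcal R}(\pi)=\langle\widehat d^{\,\pi},\Delta\rangle$. By (3),
$$|\langle\widehat d^{\,\pi},\widetilde r\rangle-V_1^\star+\widehat{\mathcal R}(\pi)|\le\theta u(\pi).$$
By (4), $\widehat{\mathcal R}(\pi^\star)\le\theta\alpha$, so $\widetilde V_1\ge V_1^\star-2\theta\alpha$. Conversely, every policy satisfies
$$\langle\widehat d^{\,\pi},\widetilde r\rangle-V_1^\star\le-\tfrac12\mathcal R(\pi)+\tfrac32\theta u(\pi)\le2\theta\alpha .$$
Hence $|\widetilde V_1-V_1^\star|\le2\theta\alpha$. Since $\langle\widehat d^{\,\pi},g^+\rangle=\widetilde V_1-\langle\widehat d^{\,\pi},\widetilde r\rangle$, we get
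$$|\langle\widehat d^{\,\pi},g^+\rangle-\widehat{\mathcal R}(\pi)|\le3\theta u(\pi).$$
Applying (4) to $g^+$ and to $\Delta$ yields
$$\langle d^\pi,g^+\rangle\le4\mathcal R(\pi)+\tfrac14u(\pi),\qquad \mathcal R(\pi)\le4\langle d^\pi,g^+\rangle+\tfrac14u(\pi).$$
These two inequalities imply $\alpha/2$-accuracy. $\square$

### C.5 Proof of Theorem 4.1

If $n_0>T$, the regret is at most $HT\le C_0^2\nu^2$. Otherwise every epoch that starts has $n\le T$. We may let the last epoch run to completion, since this only increases the regret.

The cost $g=0$ is $\alpha_{n_0}$-accurate because $\alpha_{n_0}\ge H$. Also $\ell_{2n}\ge\ell_n/2$, so $\alpha_{2n}\ge\alpha_n/2$. Since $\sum_n\delta_n\le\delta$, Lemma C.7 applies inductively to all epochs with probability at least $1-\delta$. On that event,
$$\mathfrak R(T)\lesssim\sum_nn\alpha_n .$$
Over the geometric sequence of epoch sizes, $\sum_nn\le2T$ and $\sum_n\sqrt{n(1+\log(T/n))}\lesssim\sqrt T$. There are at most $\iota$ epochs, and $\nu^2=H^{18}X^4A^2\iota^4$. Substituting the definition of $\alpha_n$ proves the theorem. $\square$

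## D ARBITRARY STATE SPACES AND LOWER BOUND

*Proof of Corollary 4.2.* The learner replaces each reward $R_h$ by a Bernoulli draw $b_h$ with mean $R_h$. It uses the history $(s_1,a_1,b_1,\dots,s_h)$ as its state, where $s_h=\phi_h(x_h)$. For policies that depend only on these histories, this process is an MDP with at most $(2SA)^H$ states per step.

By the tower property, every reachable history satisfies
$$\mathbb E[b_h+v_{h+1}(s_{h+1})\mid\text{history},a_h]=q_h(s_h,a_h).$$
Backward induction shows that the optimal action values of the new MDP are the $q_h$. So A-1 holds with $\varepsilon=0$, and the regret is the same in both problems.

Given a history and an action, $PV^\star=q_h-r$ ranges over an interval of length at most one. The law of total variance therefore gives A-2 with $\min\{2\bar\sigma^2,H^2\}$. Now apply Theorem 4.1. $\square$

*Proof of Proposition 4.3.* Take $M=S-1$ contexts with reward zero, and one absorbing state with reward one. Let $\rho=\frac14\sqrt{HMA/T}\le\frac14$. For each context $s$ and each step $2\le h\le\lfloor H/2\rfloor$, draw an action $a^\star_{h,s}$ uniformly and independently.

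At such a pair $(h,s)$, action $a$ leads to the absorbing state with probability $(1+\rho\mathbf 1\{a=a^\star_{h,s}\})/H$. All other transitions from a context lead to a uniformly random context. Episodes start in a context. The value $V_h^\star$ is the same in all contexts, so A-2 holds with $\bar\sigma^2=2H$.

The probability of absorption is at most $5/8$. Hence each pair $(h,s)$ is reached with probability in $[3/(8M),1/M]$, and each wrong action there has a gap in $[3\rho/16,\rho]$.

Fix $(h,s)$ and the special actions at all other pairs. Let $\mathbb P_0$ be the law of the interaction with no special action at $(h,s)$, and $\mathbb P_a$ its law when $a$ is special. If $N_a$ counts the plays of $a$ at this pair, then
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2\rho^2\,\mathbb E_0N_a/H,\qquad \sum_a\mathbb E_0N_a\le T/M .$$
By Pinsker's inequality, the total variation distance is at most $1/4$ on average over $a$.

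The learner's probability of choosing $a$ on reaching $(h,s)$, averaged over episodes, is a statistic with values in $[0,1]$. Its expectation under $\mathbb P_a$, averaged over $a$, is therefore at most $1/A+1/4\le3/4$. Summing over the pairs, some instance has
$$\mathbb E\,\mathfrak R(T)\ge\frac{3\rho}{16}\cdot\frac38\cdot\frac14\,(\lfloor H/2\rfloor-1)\,T\ge\frac{\rho HT}{256}.$$
Since $\mathfrak R(T)\le\rho HT$ always, the regret is at least $\rho HT/512$ with probability at least $1/512$. $\square$

## E TECHNICAL LEMMAS

The inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$ shows that, for $0\le f\le B$,
$$\mathbb E_pf\le2\,\mathbb E_{p'}f+2B\,\mathsf h^2(p,p'). \tag{9}$$

**Lemma E.1.** *Suppose $\mathsf h^2(\widehat P(z),P(z))\le2w(z)$ for all $z$, with $w\le1$. Then every $f:\mathcal Z\to[0,B]$ satisfies*
$$\langle d^\pi,f\rangle\le2\langle\widehat d^{\,\pi},f\rangle+4BH^2\min\{\langle d^\pi,w\rangle,\langle\widehat d^{\,\pi},w\rangle\}.$$
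*The same holds with $d^\pi$ and $\widehat d^{\,\pi}$ exchanged. In particular, $\langle d^\pi,w\rangle$ and $\langle\widehat d^{\,\pi},w\rangle$ are within a factor $6H^2$ of each other.*

*Proof.* Consider the trajectory laws that use $P$ for the first $h$ transitions and $\widehat P$ afterwards. Consecutive laws have squared Hellinger distance at most $2\mathbb E^\pi w(z_h)$. By the triangle inequality and Cauchy–Schwarz, the two extreme laws have squared distance at most $2H\langle d^\pi,w\rangle$. By symmetry, it is also at most $2H\langle\widehat d^{\,\pi},w\rangle$. Apply (9) to $\sum_hf(z_h)\le BH$. The last statement is the case $f=w$. $\square$

**Lemma E.2** (total variance, cf. Azar et al., 2017). *Every policy satisfies $\langle d^\pi,\mathrm{Var}_P(V^\star)\rangle\le2H^2$.*

*Proof.* Shifting the index and using $0\le PV^\star(z_h)\le V_h^\star(x_h)\le H$,
$$\langle d^\pi,\mathrm{Var}_P(V^\star)\rangle\le\mathbb E^\pi\sum_h\big[V_h^\star(x_h)^2-(PV^\star(z_h))^2\big]\le2H\,\mathbb E^\pi\sum_h\big[V_h^\star(x_h)-PV^\star(z_h)\big].$$
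The last expectation telescopes to $V_1^\star\le H$. $\square$
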